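\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Proof of Universal Approximation for a Single-Layer Transformer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Transformer block combines a self-attention layer with a feed-forward network applied at each position. With positional encodings, one such block can uniformly approximate any continuous sequence-to-sequence function on a compact set. In this paper, we give a short proof of this theorem. We use the data as keys and the positions as values, so that each head returns the softmax of one column of the input. A vector is determined by its softmax together with any one of its entries, and the skip connection supplies that entry. Every position therefore determines the whole input, and the Stone--Weierstrass theorem finishes the proof. The argument needs no partition of the domain, no hard-attention limit, and no matrix inversion. It uses one fixed attention layer with $d$ heads for tokens of dimension $d$. Finally, we treat other conventions for the block, including layer normalization, and show that $d$ heads are necessary whenever the sequence has more than $d$ tokens.
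\end{abstract}

\section{Introduction}
The Transformer \cite{vaswani2017} processes a sequence with two kinds of layers. Self-attention passes information between positions, and a feed-forward network then acts on each position separately. Feed-forward networks with one hidden layer have long been known to approximate every continuous function on a compact set \cite{cybenko1989,hornik1989,leshno1993}. For a Transformer, the additional question is whether attention, which only forms weighted averages, can deliver enough information to each position.

Universality was first proved for deep Transformers \cite{yun2020}. Later results use a single attention layer, but rely on many sharply concentrated heads \cite{takakura2023} or place an extra map before the attention \cite{kajitsuka2024,liu2025,yu2025}. Gumaan \cite{gumaan2025} stated the theorem for one ordinary block and the uniform norm. The argument given there separates each cell of a partition from the rest of the domain by a hyperplane, which is impossible already for a middle piece of an interval. The theorem is nevertheless true, and is contained in recent work of de Feo \cite{defeo2026}. Furuya, de Hoop, and Peyr\'e \cite{furuya2026} prove a related one-block theorem for causal attention.

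In this paper, we give a proof in which the whole analysis of attention is one identity: the logarithm of a ratio of two softmax weights is the difference of their scores. We first recall how feed-forward networks approximate (Section~II) and define the block (Section~III). Section~IV states and proves the theorem and compares the proof with earlier ones. Section~V, which is not needed for that proof, covers other forms of the block and the number of heads. Section~VI concludes.

\section{Mathematical Foundations}
We need some notation and one classical fact about feed-forward networks.

\subsection{Vectors and Networks}
All vectors are rows. A sequence $x\in\R^{n\times d}$ has tokens $x_1,\dots,x_n\in\R^d$ and entries $x_{jk}$. We write $[n]=\{1,\dots,n\}$, let $e_1,\dots,e_n$ be the standard basis of $\R^n$, and let $\mathbf 1$ be a vector of ones. The norm $\|\cdot\|$ is the largest absolute entry. Since all norms on a finite-dimensional space are equivalent, this choice loses no generality.

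A \emph{feed-forward network} is a map
\begin{equation}
F(z)=\sigma(zW_1+b_1)W_2+b_2\,,
\end{equation}
where the activation $\sigma$ acts entrywise. It may be ReLU or any other fixed continuous function that is not a polynomial.

\subsection{Separation and Approximation}
A family of functions \emph{separates points} if any two distinct points are given different values by some member. The Stone--Weierstrass theorem says that an algebra of continuous real functions on a compact metric space is uniformly dense if it contains the constants and separates points. The following consequence is classical (see \cite{hornik1989,pinkus1999}), and we include its proof.

\begin{lemma}\label{lem:ffn}
Let $\Phi$ be a family of continuous real functions that separates the points of a compact metric space $S$. For every continuous $g:S\to\R^r$ and $\epsilon>0$, there are $\phi_1,\dots,\phi_N\in\Phi$ and a feed-forward network $F$ with
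\[
\sup_S\|F(\phi_1,\dots,\phi_N)-g\|<\epsilon\,.
\]
In particular, if $z:S\to\R^D$ is continuous and injective, then $\sup_S\|F\circ z-g\|<\epsilon$ for some $F$.
\end{lemma}

\begin{proof}
Networks can be placed side by side, so assume $r=1$. The linear combinations of the functions $\exp(\psi)$, with $\psi\in\operatorname{span}\Phi$, form an algebra that contains the constants and separates points. By Stone--Weierstrass, it suffices to approximate each $\exp(\psi)$. On a compact interval containing the range of $\psi$, the function $\exp(t)$ is a uniform limit of finite sums $c_0+\sum_l c_l\,\sigma(a_lt+b_l)$. For ReLU, take its piecewise linear interpolants. For other $\sigma$, use the density of these sums among the continuous functions on an interval \cite{leshno1993}. Substituting $t=\psi$ gives the required network.
\end{proof}

\section{Transformer Attention Mechanisms}
The input tokens are padded with zeros to an internal dimension $D$, and positional encodings $p_i\in\R^D$ are added:
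\begin{equation}
u_i=(x_i,0)+p_i\,.
\end{equation}
Nothing else precedes the attention layer. Each head $k\in[h]$ has matrices $W_k^Q,W_k^K,W_k^V\in\R^{D\times m}$ and acts as follows.
\begin{itemize}
\item The \emph{score} of position $j$, seen from position $i$, is the dot product of the query $u_iW_k^Q$ with the key $u_jW_k^K$. We absorb the usual factor $1/\sqrt m$ into $W_k^Q$.
\item The weights $\alpha^k_{i1},\dots,\alpha^k_{in}$ are the softmax of these scores. That is, they are proportional to the exponentials of the scores and sum to $1$.
\item The output is the average $o_i^k=\sum_j\alpha^k_{ij}\,u_jW_k^V$ of the values $u_jW_k^V$.
\end{itemize}
The heads are concatenated, projected by $W^O\in\R^{hm\times D}$, and added to the skip connection:
\begin{equation}
z_i=u_i+(o_i^1,\dots,o_i^h)\,W^O\,.
\end{equation}
The output token $T(x)_i$ consists of the first $d$ coordinates of $z_i+F(z_i)$, where the same feed-forward network $F$ is used at every position. We call $T$ a \emph{single-layer Transformer}.

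As in \cite{gumaan2025}, the positional encodings, the number of heads, and the internal dimensions may be chosen freely. That paper describes the block informally, so Section~\ref{sec:variants} also proves the theorem with layer normalization, without skip connections, and without padding.

\section{Universal Approximation Theorem}
The statement below is Theorem~1 of \cite{gumaan2025}, with the size of the attention layer made explicit.

\begin{theorem}[Universal Approximation by One Block]\label{thm:main}
Let $X\subset\R^{n\times d}$ be compact, let $f:X\to\R^{n\times d}$ be continuous, and let $\epsilon>0$. Then some single-layer Transformer $T$ satisfies
\[
\sup_{x\in X}\|T(x)-f(x)\|<\epsilon\,.
\]
One can take $h=d$, $m=n$, and $D=d+n+nd$, with only the network $F$ depending on $X$, $f$, and $\epsilon$.
\end{theorem}

\begin{proof}
Take $p_j=(0,e_j,0)$, so that
\[
u_j=(x_j,e_j,0)\in\R^d\times\R^n\times\R^{nd}\,.
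\]
In head $k\in[d]$, give token $j$ the query $e_j$, the key $x_{jk}\mathbf 1$, and the value $e_j$. All three are obtained by copying coordinates of $u_j$. The scores are $e_i\cdot x_{jk}\mathbf 1=x_{jk}$, so at every position the head outputs the vector $s^k\in\R^n$ with entries
\[
s^k_j=\frac{\exp(x_{jk})}{\sum_{l=1}^n\exp(x_{lk})}\,.
\]
Let $W^O$ copy these outputs into the last $nd$ coordinates. Then
\begin{equation}\label{eq:state}
z_i=(x_i,\,e_i,\,s^1,\dots,s^d)\,.
\end{equation}
This vector determines $i$ through $e_i$. It then determines $x$, because
\begin{equation}\label{eq:key}
x_{jk}=x_{ik}+\log\frac{s^k_j}{s^k_i}\qquad(j\in[n],\ k\in[d])\,.
\end{equation}
Thus $(x,i)\mapsto z_i$ is a continuous injection on the compact space $S=X\times[n]$. Apply Lemma~\ref{lem:ffn} to $g(x,i)=(f(x)_i,0)-z_i$. It gives a network $F$ with
\[
\sup_{(x,i)\in S}\|z_i+F(z_i)-(f(x)_i,0)\|<\epsilon\,,
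\]
and the first $d$ coordinates give the theorem.
\end{proof}

\noindent\textbf{Discussion.}
The overall plan, in which attention distinguishes the inputs and the feed-forward network assigns the outputs, is the contextual mapping idea of Yun et al.\ \cite{yun2020}. We owe its combination with Stone--Weierstrass to Furuya, de Hoop, and Peyr\'e \cite{furuya2025,furuya2026}. Reading attention weights out through one-hot values is also a known device; compare the matrix operations in \cite{giannou2023}. Our contribution is the choice of heads in \eqref{eq:state}, which reduces the separation step to \eqref{eq:key}. We are not aware of an earlier proof that uses it.

The closest earlier result is \cite[Theorem~4.1]{defeo2026}, whose one-block case uses at least $n$ heads. There the heads average the tokens according to an invertible mixing matrix, the output projection undoes the mixing, and the block realizes a family of shallow networks with shared weights. That method yields more than Theorem~\ref{thm:main}, including masks and approximation rates. Even when reduced to Theorem~\ref{thm:main}, however, it has to produce a mixing matrix from softmax scores, check that it is invertible, and build the inverse into the network. Our proof has none of these steps. Every projection only copies coordinates, and no layer has to implement \eqref{eq:key}, which serves only to show injectivity.

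The proof in \cite{furuya2026}, which handles all sequence lengths at once, separates inputs by an infinite family of heads that compute derivatives of log-Laplace transforms. The number of heads it retains may depend on the target and the accuracy. At fixed length, \eqref{eq:key} replaces the transform argument by a quotient of two coordinates. Constructions that copy tokens with nearly hard attention, such as \cite{takakura2023}, need an error estimate for the softmax, whereas \eqref{eq:state} is exact. Finally, Yu et al.\ \cite{yu2025} observe that uniform attention preserves the sequence if token $j$ is first embedded as $e_j\otimes x_j$. That embedding applies a different linear map at each position, which additive positional encodings cannot do. Proposition~\ref{prop:heads} below shows that one head does not suffice in general for the present model.

\section{Case Studies and Implications}
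We illustrate the construction, adapt it to other conventions, and examine which of its ingredients are necessary.

\subsection{Synthetic Function Approximation}
Consider the example $\sin x_1+\sin x_2$ from \cite{gumaan2025}, where $n=2$ and $d=1$. The construction has one head, and the first position holds $(x_1,1,0,s_1,s_2)$. In these coordinates the target is the continuous function
\[
\sin x_1+\sin\big(x_1+\log(s_2/s_1)\big)\,,
\]
which $F$ approximates. More generally, one head suffices for scalar sequences of any fixed length.

\subsection{Other Forms of the Block}\label{sec:variants}
The approximation statement of Theorem~\ref{thm:main} also holds for each of the following blocks.

\emph{1) With layer normalization.}
For $v\in\R^D$ whose entries have mean $\mu$ and variance $\nu$, put
\[
\mathrm{LN}_\gamma(v)=\gamma\,(v-\mu\mathbf 1)/\sqrt{\nu+\eta}\,,
\]
where $\eta\ge0$ is fixed and $\gamma$ is the learned gain. Following \cite{vaswani2017}, normalize after each skip connection. The block then forms $\tilde z_i=\mathrm{LN}_1(z_i)$ and returns the first $d$ coordinates of $\mathrm{LN}_\gamma(\tilde z_i+F(\tilde z_i))$.

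Append two coordinates, equal to $0$ and $1$, to every $p_i$, and let the attention ignore them. Then $z_i$ has positive variance, and $\tilde z_i=az_i+b\mathbf 1$ with $a>0$. The last two coordinates of $\tilde z_i$ are $b$ and $a+b$, so $\tilde z_i$ determines $z_i$. Hence $(x,i)\mapsto\tilde z_i$ is still a continuous injection.

For the second normalization, choose $R$ larger than the Euclidean length $|y|$ of every $y=f(x)_i$, and put
\[
v(x,i)=(y,-y,\rho,-\rho,0),\qquad \rho=\sqrt{R^2-|y|^2}\,.
\]
There is room for this vector because $D\ge2d+2$. It has mean $0$ and variance $2R^2/D$, so it is fixed by $\mathrm{LN}_\gamma$ for $\gamma=\sqrt{2R^2/D+\eta}$. By Lemma~\ref{lem:ffn}, we can make $\tilde z_i+F(\tilde z_i)$ uniformly as close to $v(x,i)$ as we wish. The claim follows because $\mathrm{LN}_\gamma$ is uniformly continuous on a neighborhood of the compact set $v(S)$.

\emph{2) Without skip connections.}
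Here $T(x)_i=F\big((o_i^1,\dots,o_i^h)W^O\big)$, and we take $W^O$ to be the identity. Fix $C>2\sup_X\|x\|$. In head $k$, change the key to $x_{jk}\mathbf 1+Ce_j$ and the value to $(e_j,x_{jk})$, and pad queries and keys with a zero so that $m=n+1$. The head now outputs its weights $\alpha^k_{ij}$ and the average $\sum_j\alpha^k_{ij}x_{jk}$. The unique largest weight is at $j=i$, which determines $i$. For $j\ne i$,
\[
x_{jk}-x_{ik}=C+\log(\alpha^k_{ij}/\alpha^k_{ii})\,.
\]
Subtracting $\sum_j\alpha^k_{ij}(x_{jk}-x_{ik})$ from the average gives $x_{ik}$. So the heads determine $(x,i)$, and Lemma~\ref{lem:ffn} applies with $g(x,i)=f(x)_i$.

\emph{3) Without skip connections or padding.}
Suppose in addition that $u_j=x_j+p_j\in\R^d$ and that the query, key, and value matrices must be $d\times d$. There is then no room for one-hot vectors, and we use the Laplace transform idea of \cite{furuya2025,furuya2026} instead. The number of heads, and with it the input width $hd$ of $F$, may now depend on $f$ and $\epsilon$.

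Choose the $p_j$ so that, as $x$ ranges over $X$, the first coordinates $a_j$ of the $u_j$ stay in disjoint intervals, with $0<a_1<\dots<a_n$. For $t\in\R$, the head with scores $ta_ia_j$ and values $u_j$ outputs, at position $i$,
\[
H(t)=\frac{\sum_j\exp(ta_ia_j)\,u_j}{Z(t)},\quad Z(t)=\sum_j\exp(ta_ia_j)\,.
\]
We claim that the function $H$ determines $(x,i)$. This is clear for $n=1$. For $n\ge2$, let $M$ be the first coordinate of $H$ and let $\Delta=a_n-a_{n-1}$. Then
\[
a_n-M(t)\sim\Delta\exp(-ta_i\Delta)\qquad(t\to\infty)\,.
\]
The limit of $M$ gives $a_n$, the decay rate gives $a_i\Delta$, and the prefactor gives $\Delta$. So $H$ determines $a_i$, and hence $i$. It determines $Z$ through $Z'/Z=a_iM$ and $Z(0)=n$, and therefore it determines $\sum_j\exp(ta_ia_j)\,u_j$. The rates $a_ia_j$ increase strictly with $j$, the vectors $u_j$ are nonzero, and exponentials with distinct rates are linearly independent. This sum thus determines $u_1,\dots,u_n$ in order, which proves the claim.

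The coordinates of $H(t)$, for $t\in\R$, therefore separate the points of $S$. Lemma~\ref{lem:ffn} with $g(x,i)=f(x)_i$ selects finitely many heads and a network $F$, and we again take $W^O$ to be the identity.

\subsection{Limits and Considerations}
Positional encodings cannot be dropped. Without them, equal input tokens receive equal outputs, so on a cube even a constant target with two different rows cannot be approximated. The number of heads in Theorem~\ref{thm:main} cannot be lowered either when $n>d$.

\begin{proposition}\label{prop:heads}
Let $X=[-1,1]^{n\times d}$, and let every entry of $f(x)$ equal $\|x\|$. Every Transformer of Section~III with $h<\min\{d,n-1\}$ heads satisfies $\sup_X\|T-f\|\ge1/2$, whatever its internal dimensions.
\end{proposition}

\begin{proof}
Consider position $1$ and inputs with $x_1=0$. The queries there are constant, so the scores in head $k$ have the form $x_j\cdot w_k+b_{kj}$ with fixed $w_k\in\R^d$ and $b_{kj}\in\R$. Let $\alpha^k\in\R^n$ be the weights of this head at $x=0$. Since $h<d$ and $h+1<n$, we can choose $y\in\R^d$ orthogonal to all $w_k$, and $c\in\R^n$ orthogonal to $e_1$ and all $\alpha^k$, with $\|y\|=\|c\|=1$.

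Define $x^*_j=c_jy$. Then $x^*_1=0$, and passing from $0$ to $x^*$ changes no score at position $1$. It changes the output of head $k$ by $(\alpha^k\cdot c)\,(y,0)W_k^V=0$. Hence $T(x^*)_1=T(0)_1$, while the entries of $f(x^*)$ and $f(0)$ differ by $1$.
\end{proof}

For $n<d$, the construction of \cite{defeo2026} can use fewer heads than ours. Like the statement in \cite{gumaan2025}, Theorem~\ref{thm:main} gives no bound on the hidden width of $F$ and says nothing about training. Approximation rates can be found in \cite{defeo2026,hong2026}.

\section{Conclusion}
The universality of a single Transformer block follows from the fact that softmax loses only an additive constant. One head per input coordinate sends the softmax of that coordinate to every position, and the skip connection restores the constant. What remains is the classical approximation argument for feed-forward networks. The resulting attention layer does not depend on the target or the accuracy, and it has the fewest heads possible when the sequence length exceeds the token dimension.

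\end{document}
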